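# A parabolic characterization for convex functions on hyperbolic space and regularity of convex envelopes on curved surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proper lower semicontinuous function on hyperbolic space is shown to be convex if and only if it is the Busemann conjugate of a supersolution of an explicit parabolic equation, in which the slope plays the role of time. The convex envelope of a superlinear function is then obtained from the unique solution of an obstacle problem. On any surface with nowhere vanishing curvature, the same method shows that a convex envelope is $C^\infty$ in the interior of its domain, away from the contact set and from the geodesic segments on which it is affine. These segments are gradient lines, and their slopes form a set of Hausdorff dimension at most $1/2$. As an application, the sharp Jensen inequality on negatively curved Hadamard surfaces is described.

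*Keywords:* Convex functions; Convex envelope; Busemann functions; Dini derivative; Parabolic equations; Riemannian manifolds

## 1. Introduction

Much of Euclidean convex analysis rests on affine functions. They give the Fenchel–Moreau theorem, the formula $f^{**}$ for the convex envelope, and the equality case of Jensen's inequality on a simplex. A curved manifold usually has no nonconstant affine functions. Ferreira [9], who characterized Lipschitz and convex functions on Riemannian manifolds by their Dini derivatives, pointed to the lack of Riemannian counterparts of the simplex and of Jensen's inequality. The sharp form of that inequality asks for the largest value at a point of a convex function whose values at the vertices are given. This is a convex envelope, so the underlying questions are how to compute convex envelopes and how regular they are.

We approach both questions through one fact: in the presence of curvature, the slope of a convex function behaves as a time variable, and convexity becomes a parabolic inequality. The main results are the following.

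* On $\mathbb H^n$, $n\ge2$, the proper lower semicontinuous convex functions are exactly the proper conjugates of supersolutions of an explicit parabolic equation on the sphere at infinity (Theorem 1). For a superlinear function, the conjugate of the convex envelope is the unique solution of the corresponding obstacle problem (Theorem 2).
* On a surface with nowhere vanishing curvature, a convex viscosity solution of $\det\operatorname{Hess}u=0$ is $C^\infty$ near *every* point that lies on no geodesic segment along which $u$ is affine. The slopes of $u$ at all remaining points form a set of Hausdorff dimension at most $1/2$ (Theorem 3). No regularity of boundary values or obstacles is assumed.
* On a Hadamard surface of negative curvature, the sharp Jensen bound for $N$ points is smooth and strictly convex inside their convex hull, apart from its minimum set and at most $N-1$ segments (Theorem 4 and Corollary 3).

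Several conjugates have been proposed on manifolds; see [1,2,12]. We use the one of Hirai [12]. For it, the identity $f^{**}=f$ for convex $f$ is elementary, but the identity also holds for some nonconvex functions. Theorem 1 supplies the missing condition. It also leads to an exact criterion for interpolation by convex functions on $\mathbb H^n$, where the Euclidean conditions are insufficient, as Criscitiello and Boumal showed [6]. Our formulas in $\mathbb H^n$ are a time-dependent relative of the correspondence between hypersurfaces and conformal metrics due to Epstein [7] and to Espinar, Gálvez and Mira [8].

In $\mathbb R^n$, the regularity of a convex envelope is inherited from the data; see [13,17]. On manifolds, first order regularity of convex hulls is studied in [3,10], and $C^{1,1}$ estimates for certain regularized envelopes in $\mathbb H^n$ appear in [19]. Lytchak and Petrunin [16] showed that curvature obstructs geodesic segments in convex hypersurfaces, and Proposition 1 below adapts their Jacobi field argument. Legendre-type transformations are a classical tool for Monge–Ampère equations. What matters here is that curvature makes the transformed equation parabolic.

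Section 1.1 collects notation and quoted results. Section 2 treats conjugation with respect to a family of distance functions on an arbitrary manifold. Section 3 contains the characterization on $\mathbb H^n$. Section 4 studies the segments along which a convex function is affine, and Section 5 proves the regularity theorem. Jensen's inequality is the subject of Section 6, and we close with some open questions.

### 1.1. Notation and auxiliary results

Throughout, $M$ is a complete, connected, smooth Riemannian manifold of dimension $n\ge2$. The curvature tensor is normalized so that $\langle R(w,v)v,w\rangle$ is the sectional curvature for orthonormal $v,w$. On a surface this number is denoted by $K$. A smooth function $h$ *touches $f$ from below* at $p$ if $h(p)=f(p)$ and $h\le f$ near $p$. Touching from above is defined similarly.

Let $\mathcal F$ be the class of lower semicontinuous functions $f:M\to(-\infty,+\infty]$ with $\operatorname{dom}f=\{f<+\infty\}\neq\emptyset$. A function on $M$ is *convex* if it is convex along minimal geodesics. A real function on an open set $\Omega$ is convex if it is convex along the geodesics in $\Omega$. The subdifferential $\partial f(p)$ of a convex function consists of the vectors $V$ such that
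$$f(q)\ge f(p)+\langle V,\exp_p^{-1}q\rangle\quad\text{for } q \text{ in a normal ball about } p .$$
In the interior of its domain, a convex function is locally Lipschitz, and its Dini derivative $f'(p,\cdot)$ is the support function of the nonempty compact convex set $\partial f(p)$; see [18]. This derivative is a limit that can be computed along any $C^1$ curve with the given velocity, and it is monotone along geodesics [9, Lemma 1, Proposition 3 and Theorem 2]. The *slope* of $f$ at $p$ is $\min\{\|V\|:V\in\partial f(p)\}$.

If $f\in\mathcal F$ is bounded below, its *convex envelope* $\operatorname{conv}f$ is the supremum of its convex minorants in $\mathcal F$. A *contact point* is a point where $\operatorname{conv}f=f<+\infty$. Fix $o\in M$. We call $f$ *superlinear* if $f-L\,d(o,\cdot)$ is bounded below for every $L$. The *Lipschitz envelope of rank $L$* is
$$f_L(p)=\inf_q\{f(q)+L\,d(p,q)\}.$$
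On a Hadamard manifold, $d$ is jointly convex [4]. Hence, if $f\in\mathcal F$ is convex, then $f_L$ is convex and $L$-Lipschitz for large $L$, and $f_L\uparrow f$. For the same reason, the convex envelope of a superlinear function on such a manifold is superlinear.

We quote two results.

**(A)** If $u$ is finite and convex near $p$, then on a small closed ball about $p$ it is a uniform limit of smooth functions with positive definite Hessian. This is the approximation theorem of Greene and Wu [11], applied to $u+\varepsilon d(p,\cdot)^2$.

**(B)** Consider, in a planar rectangle, the equation
$$w_{\theta\theta}=a_1w_\tau+a_2w_\theta+a_3w+a_4,$$
where the coefficients are bounded and measurable, and $a_1$ has constant sign and is bounded away from zero. Solutions with $w,w_\tau,w_\theta,w_{\theta\theta}\in L^\infty$ satisfy interior Hölder estimates that depend only on $\sup|w|$ and the bounds on the coefficients [14]. If the coefficients are Hölder continuous or smoother, the interior Schauder estimates hold. If $a_4=0$, a smooth solution of one sign that vanishes at an interior point $(\tau_0,\theta_0)$ vanishes on the whole slice $\tau=\tau_0$. For the last two facts see [15].

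The next two lemmas are Riemannian versions of well-known facts; compare [17].

**Lemma 1.** *Let $f:M\to\mathbb R$ be continuous. If $\operatorname{Hess}h(p)\ge0$ whenever $h$ touches $f$ from above at $p$, then $f$ is convex.*

**Proof.** Otherwise there are a short geodesic $\gamma$ and a smooth $g$ with $g''<0$ such that $f\circ\gamma-g$ has a strict interior maximum. Take Fermi coordinates $(s,y)$ along $\gamma$. The functions $f-g(s)-k|y|^2$ have local maxima at points $(s_k,y_k)$ with $k|y_k|^2\to0$. The Christoffel symbols are $O(|y|)$, so at these points
$$\operatorname{Hess}\big(g(s)+k|y|^2\big)(\partial_s,\partial_s)=g''(s_k)+o(1)<0 .$$
This contradicts the hypothesis. □

**Definition 1.** A function $u$ is *maximal at $p$* if $u(p)$ is finite and no function with positive definite Hessian touches $u$ from below at $p$.

Thus a convex function is maximal at every point of $\Omega$ exactly when it is a viscosity solution of $\det\operatorname{Hess}u=0$ in $\Omega$.

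**Lemma 2.** *Let $f\in\mathcal F$ be bounded below. Then $u=\operatorname{conv}f$ is maximal at every $p$ with $u(p)<f(p)$.*

**Proof.** Suppose that $h$ touches $u$ from below at $p$ and $\operatorname{Hess}h(p)>0$. For small $\delta$ and $r$, the function $\tilde h=h+\delta\big(r^2/2-d(p,\cdot)^2\big)$ is convex and smaller than $f$ on the ball $B_r(p)$. It is also smaller than $u$ near the boundary of this ball. Replacing $u$ by $\max\{u,\tilde h\}$ in the ball gives a convex minorant of $f$ that exceeds $u$ at $p$, which is impossible. □

## 2. Conjugation with respect to distance functions

In this section we express the sign of a Hessian in conjugate variables, and we show how the curvature enters the resulting inequality.

Let $U\subset M$ be open and let $\Theta$ be a Riemannian manifold of dimension $n-1$. For a function $b(p,\theta)$ on $U\times\Theta$, the symbols $\operatorname{grad}$ and $\operatorname{Hess}$ refer to $p$, while $D$ and $D^2$ denote the differential and the Hessian in $\theta$. We write $b_Y=Db(Y)$ for $Y\in T_\theta\Theta$.

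**Definition 2.** A smooth function $b:U\times\Theta\to\mathbb R$ is a *distance family* if, at every point,

(a) $\|\operatorname{grad}b\|=1$;

(b) $S=\operatorname{Hess}b$ is positive definite on $(\operatorname{grad}b)^\perp$;

(c) the map $Y\mapsto\operatorname{grad}b_Y$ is injective.

By (a), $S$ annihilates $\operatorname{grad}b$, and the map in (c) is an isomorphism onto $(\operatorname{grad}b)^\perp$. Inverting $S$ on that subspace, we define a quadratic form on $T_\theta\Theta$ by
$$\Psi(p,\theta)(Y,Y)=\langle S^{-1}\operatorname{grad}b_Y,\operatorname{grad}b_Y\rangle-D^2b(Y,Y).\tag{1}$$

**Example 1.** Let $e\in T_pM$ be a unit vector and let $r>0$ be small. Take a small hypersurface $\Theta$ through $\exp_p(re)$, orthogonal to the geodesic from $p$. Then $b(q,\theta)=d(q,\theta)$ is a distance family for $q$ near $p$, and $\operatorname{grad}b=-e$ at $(p,\exp_p(re))$.

**Lemma 3.** *Put $\nu=\operatorname{grad}b$ and $J=S^{-1}\operatorname{grad}b_Y$. The derivative of $\Psi(\cdot,\theta)(Y,Y)$ in the direction $-\nu$ equals $-\langle R(J,\nu)\nu,J\rangle$.*

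**Proof.** Let a prime denote $\nabla_\nu$, and put $Z=\operatorname{grad}b_Y$. Differentiating $\|\nu\|^2=1$ twice in $\theta$, once in each variable, and twice in $p$, we obtain respectively
$$\big(D^2b(Y,Y)\big)'=-\|Z\|^2,\qquad Z'=-SZ,\qquad S'=-S^2-R(\cdot,\nu)\nu .$$
The last two identities give $\langle S^{-1}Z,Z\rangle'=-\|Z\|^2+\langle R(J,\nu)\nu,J\rangle$. Hence $\Psi(Y,Y)'=\langle R(J,\nu)\nu,J\rangle$. □

**Lemma 4.** *Fix $p_0\in U$, $\theta_0\in\Theta$ and $\tau_0>0$. Assume one of the following.*

(i) *$h$ is smooth, $h+\tau_0b(\cdot,\theta_0)$ has a nondegenerate local minimum at $p_0$, and $\psi(\tau,\theta)$ is the maximum of $-\tau b(p,\theta)-h(p)$ over $p$ near $p_0$.*

(ii) *$\psi$ is smooth, $\psi(\tau,\theta)+\tau b(p_0,\theta)$ has a nondegenerate local minimum at $(\tau_0,\theta_0)$, and $h(p)$ is the maximum of $-\tau b(p,\theta)-\psi(\tau,\theta)$ over $(\tau,\theta)$ near $(\tau_0,\theta_0)$.*

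*Then both functions are smooth near the base points, and at these points*
$$\psi_\tau=-b,\qquad D\psi=-\tau Db.\tag{2}$$
*Moreover, $\operatorname{Hess}h(p_0)$ is positive semidefinite (respectively, positive definite) if and only if $\tau_0\Psi(p_0,\theta_0)-D^2\psi(\tau_0,\theta_0)$ is.*

**Proof.** Smoothness follows from the implicit function theorem, and (2) is the first order condition. At the base points, put $A=\operatorname{Hess}h+\tau_0S$, and let $G$ be the Hessian of $\psi+\tau b(p_0,\cdot)$ in $(\tau,\theta)$. The mixed second derivative of $\tau b$ is the isomorphism
$$E(s,Y)=s\operatorname{grad}b+\tau_0\operatorname{grad}b_Y .$$
Implicit differentiation gives $G=E^*A^{-1}E$ in case (i), and $A=EG^{-1}E^*$ in case (ii). So in both cases $A>0$ and $G=E^*A^{-1}E$.

Let $T=(\tau_0S)^{1/2}$ and write $\operatorname{grad}b_Y=Tw$ with $w\perp\operatorname{grad}b$. Evaluating $G$ on $(0,Y)$ and using (1), we get
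$$(\tau_0\Psi-D^2\psi)(Y,Y)=\tau_0^2\big(\|w\|^2-\|A^{-1/2}Tw\|^2\big).$$
This form is positive semidefinite if and only if $\|A^{-1/2}T\|\le1$. Taking adjoints, this means $T^2\le A$, that is, $\operatorname{Hess}h\ge0$. The same argument works with strict inequalities. □

By (a) and (c), the relations (2) locally determine $p$ from the first derivatives of $\psi$. Increasing $\psi_\tau$ while $D\psi$ stays fixed moves $p$ in the direction $-\operatorname{grad}b$. Therefore, by Lemma 3, the inequality $D^2\psi\le\tau\Psi$ is forward parabolic in negative curvature and backward parabolic in positive curvature. In the flat case it does not involve $\psi_\tau$ at all.

**Corollary 1.** *Let $\varphi(\tau,\theta)=\sup_{p\in B}\{-\tau b(p,\theta)-u(p)\}$, where $B\subset U$. Suppose that $\tau_0>0$ and that, for $(\tau_0,\theta_0)$, the supremum is attained at an interior point $p_0$ at which $u$ is maximal. If $\psi$ touches $\varphi$ from above at $(\tau_0,\theta_0)$, then (2) holds there and $\tau_0\Psi(p_0,\theta_0)-D^2\psi$ is not positive definite.*

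**Proof.** We have $\psi+\tau b(p_0,\cdot)\ge-u(p_0)$, with equality at $(\tau_0,\theta_0)$. This gives (2). Suppose that the form is positive definite. It remains so after we add to $\psi$ a small positive multiple of the squared distance to $(\tau_0,\theta_0)$, and then Lemma 4(ii) applies. The resulting function $h$ has $\operatorname{Hess}h(p_0)>0$ and $h(p_0)=u(p_0)$. Since $\psi\ge\varphi$, we also have $h\le u$ near $p_0$. This contradicts maximality. □

## 3. Characterization for convex functions on hyperbolic space

In this section $M=\mathbb H^n$. The Busemann functions form a global distance family, and the inequality of Section 2 becomes explicit.

Write points of the hyperboloid model as $p=(p^0,\bar p)$, and let $g$ be the round metric of $\Theta=\mathbb S^{n-1}$. The Busemann functions are
$$b(p,\theta)=\ln\ell,\qquad \ell=p^0-\bar p\cdot\theta .$$
Here $S$ is the identity on $(\operatorname{grad}b)^\perp$ and $\|\operatorname{grad}b_Y\|=e^{-b}|Y|$. Every unit vector at $p$ equals $-\operatorname{grad}b(p,\theta)$ for some $\theta$. Also $D^2\ell=(p^0-\ell)g$, and the relation $(p^0)^2-|\bar p|^2=1$ reads $2p^0\ell=1+\ell^2+|D\ell|^2$. Substituting in (1), we find
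$$\Psi=\tfrac12\big(1+e^{-2b}-|Db|^2\big)g+Db\otimes Db .$$
Consequently, when (2) holds, the least eigenvalue of $\tau\Psi-D^2\psi$ is
$$\mathcal P[\psi]=\frac\tau2\big(1+e^{2\psi_\tau}\big)-\frac{|D\psi|^2}{2\tau}-\lambda_{\max}\Big(D^2\psi-\frac{D\psi\otimes D\psi}{\tau}\Big).\tag{3}$$
Note that $\mathcal P[\psi]$ does not decrease when an increasing function of $\tau$ is added to $\psi$.

**Definition 3.** Let $\mathcal C=[0,\infty)\times\mathbb S^{n-1}$. The *conjugates* of a function $f$ on $\mathbb H^n$ and of a function $\varphi$ on $\mathcal C$ are
$$f^*(\tau,\theta)=\sup_{p}\{-\tau b(p,\theta)-f(p)\},\qquad \varphi^*(p)=\sup_{(\tau,\theta)}\{-\tau b(p,\theta)-\varphi(\tau,\theta)\}.$$

Conjugation reverses order, and $f^{**}\le f$, $\varphi^{**}\le\varphi$. Since $b(\cdot,\theta)$ is $1$-Lipschitz,
$$(f_L)^*=f^*\quad\text{for }\tau\le L.\tag{4}$$
The nonconvex function $f=-b(\cdot,\theta)$ satisfies $f^{**}=f$, so this identity alone does not characterize convexity.

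**Definition 4.** A lower semicontinuous function $\varphi:\mathcal C\to(-\infty,+\infty]$, not identically $+\infty$, is a *supersolution* if $\mathcal P[\psi]\ge0$ at every point with $\tau>0$ where a smooth function $\psi$ touches $\varphi$ from below.

This is the usual viscosity notion [5]. It is preserved by locally uniform limits, and by increasing limits that are not identically $+\infty$.

The inequality also has a conformal meaning. Put $\tau=e^t$, $w=\varphi/\tau$ and $g_t=e^{2w}g$. Then $\mathcal P[\varphi]\ge0$ says that
$$\tfrac12g-D^2w+Dw\otimes Dw-\tfrac12|Dw|^2g\ \ge\ -\tfrac12e^{2w_t}g_t ,$$
and for $n\ge4$ the left side is the Schouten tensor of $g_t$.

**Lemma 5.** *Let $u\in\mathcal F$ be convex and superlinear, and let $T>0$. On $[0,T]\times\mathbb S^{n-1}$, the function $u^*$ is a uniform limit of smooth functions $\varphi_k$ with $\mathcal P[\varphi_k]>0$ for $\tau>0$.*

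**Proof.** Fix $L>T$. Average the translates of $u_L$ against smooth probability densities on the isometry group whose supports shrink to the identity, and add $d(o,\cdot)^2/k$. We obtain smooth superlinear functions $u_k$ with $\operatorname{Hess}u_k>0$ and $u_k\to u_L$ locally uniformly. Moreover, $u_k\ge L\,d(o,\cdot)-C$ with $C$ independent of $k$.

For $\tau\le T$, the maximizers that define $\varphi_k=u_k^*$ therefore stay in a fixed compact set. Hence $\varphi_k\to(u_L)^*=u^*$ uniformly for $\tau\le T$. The maximizers are unique and nondegenerate, so $\varphi_k$ is smooth, and Lemma 4(i) gives $\mathcal P[\varphi_k]>0$. □

**Theorem 1.** *On $\mathbb H^n$ the following statements hold.*

(i) *If $f\in\mathcal F$ is convex, then $f^*$ is a supersolution and $f^{**}=f$.*

(ii) *If $\varphi$ is a supersolution, then $\varphi^*$ is convex.*

*In particular, $f\in\mathcal F$ is convex if and only if it is the conjugate of a supersolution.*

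**Proof.** For (i), fix $p$ and a large $L$. Write a subgradient of $f_L$ at $p$ as $-\tau\operatorname{grad}b(p,\theta)$. The convex function $f_L+\tau b(\cdot,\theta)$ is minimal at $p$, so $f_L(p)=(f_L)^{**}(p)\le f^{**}(p)$. Letting $L\to\infty$ gives $f^{**}=f$. In particular $f^*\not\equiv+\infty$.

Now redefine $f$ as $+\infty$ outside a large closed ball. By Lemma 5, the conjugate of the new function is a continuous supersolution. These conjugates increase to $f^*$ as the ball grows, so $f^*$ is a supersolution.

For (ii), take $\delta>0$ and a large $T$. Put $\tilde\varphi=\varphi+\delta/(T-\tau)$ for $\tau<T$, and $\tilde\varphi=+\infty$ otherwise. This is again a supersolution. Since $\varphi^*$ is the supremum over $\delta$ and $T$ of the functions $u=\tilde\varphi^*$, it suffices to prove that $u$ is convex. The function $u$ is finite and $T$-Lipschitz, and the supremum defining it is attained.

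Let $h$ touch $u$ from above at $p_0$, and let $(\tau_0,\theta_0)$ attain the supremum at $p_0$. If $\tau_0=0$, then $p_0$ minimizes $u$, and so $\operatorname{Hess}h(p_0)\ge0$. If $\tau_0>0$, then $h+\tau_0b(\cdot,\theta_0)$ has a local minimum at $p_0$. This minimum becomes nondegenerate when $h$ is replaced by $h_\varepsilon=h+\varepsilon d(p_0,\cdot)^2$.

The function $\psi$ associated with $h_\varepsilon$ in Lemma 4(i) satisfies $\psi\le u^*\le\tilde\varphi$, with equality at $(\tau_0,\theta_0)$. Hence $\mathcal P[\psi]\ge0$ there, and Lemma 4 gives $\operatorname{Hess}h_\varepsilon(p_0)\ge0$. Let $\varepsilon\to0$ and apply Lemma 1. □

Given a superlinear $f\in\mathcal F$, consider the obstacle problem
$$\min\{\varphi-f^*,\ \mathcal P[\varphi]\}=0\ \ \text{for }\tau>0,\qquad \varphi(0,\cdot)=-\min f.\tag{5}$$
A *solution* is a continuous supersolution $\varphi:\mathcal C\to\mathbb R$ with $\varphi\ge f^*$ and the given initial value, such that $\mathcal P[\psi]\le0$ whenever $\psi$ touches $\varphi$ from above at a point where $\tau>0$ and $\varphi>f^*$.

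**Theorem 2.** *Let $f\in\mathcal F$ be superlinear on $\mathbb H^n$. Then (5) has a unique solution $\varphi$. It is the least supersolution above $f^*$, and*
$$\varphi=(\operatorname{conv}f)^*,\qquad \operatorname{conv}f=\varphi^* .$$

**Proof.** Put $u=\operatorname{conv}f$. Since $u$ is superlinear and $\min u=\min f$, the function $u^*$ is continuous and has the required initial value. By Theorem 1, it is a supersolution above $f^*$, and $u^{**}=u$. If $\varphi\ge f^*$ is any supersolution, then $\varphi^*$ is a convex minorant of $f$. Thus $\varphi^*\le u$, and $\varphi\ge\varphi^{**}\ge u^*$.

Suppose that $u^*>f^*$ at $(\tau_0,\theta_0)$, and let $p_0$ attain the supremum defining $u^*(\tau_0,\theta_0)$. Then $u(p_0)<f(p_0)$. Lemma 2 and Corollary 1 now show that $u^*$ solves (5).

Let $\varphi$ be another solution, so that $\varphi\ge u^*$. Suppose that $\varphi>u^*$ at some point with $\tau<T$, and take $\varphi_k$ from Lemma 5. For small $\delta$ and large $k$, the maximum of
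$$\varphi-\varphi_k-\frac{\delta}{T-\tau}$$
over $\tau<T$ exceeds $\sup_{\tau\le T}|\varphi_k-u^*|$. At a maximum point we then have $\varphi>u^*$, and therefore $\tau>0$ and $\varphi>f^*$. It follows that $\mathcal P[\varphi_k+\delta/(T-\tau)]\le0$ there, which contradicts $\mathcal P[\varphi_k]>0$. □

By (4) and the proof of Theorem 1(i), solving (5) up to time $L$ and conjugating over $\tau\le L$ yields the largest convex $L$-Lipschitz minorant of $f$. In this sense, time is the Lipschitz rank.

**Corollary 2.** *Let $p_1,\dots,p_N\in\mathbb H^n$ be distinct, let $c_i\in\mathbb R$, and let $V_i=-\tau_i\operatorname{grad}b(p_i,\theta_i)$ with $\tau_i\ge0$. Let $\varphi$ solve (5) for the function $f$ equal to $c_i$ at $p_i$ and to $+\infty$ elsewhere. There is a convex function $v:\mathbb H^n\to\mathbb R$ with $v(p_i)=c_i$ and $V_i\in\partial v(p_i)$ for all $i$ if and only if*
$$\varphi(\tau_i,\theta_i)=-\tau_ib(p_i,\theta_i)-c_i,\qquad i=1,\dots,N.$$

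**Proof.** If $v$ exists, then $v\le\operatorname{conv}f\le f$, so $f^*\le\varphi\le v^*$. At $(\tau_i,\theta_i)$ we also have $v^*=-\tau_ib(p_i,\theta_i)-c_i\le f^*$, and the equalities follow.

Conversely, take $v=(\operatorname{conv}f)_L$ with $L\ge\max_i\tau_i$. By (4), the equalities give $v+\tau_ib(\cdot,\theta_i)\ge c_i+\tau_ib(p_i,\theta_i)$. Since $v(p_i)\le c_i$, we conclude that $v(p_i)=c_i$ and $V_i\in\partial v(p_i)$. □

## 4. Segments of convex functions

We return to general manifolds. In this section the Dini derivative is used to show that curvature of a strict sign allows a convex function to be affine only along gradient lines.

**Definition 5.** A *segment of $u$* is a nonconstant compact geodesic arc $\gamma$ along which $u$ is finite and affine. We parametrize it by arc length in such a way that its *slope* $\tau=(u\circ\gamma)'$ is nonnegative. The end points count as points of the segment.

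**Proposition 1.** *Let $u:\Omega\to\mathbb R$ be convex, and let $\gamma$ be a segment of $u$ with slope $\tau$. Suppose that the sectional curvatures at the points of $\gamma$ are all negative or all positive. Then $\tau\gamma'(t)\in\partial u(\gamma(t))$ for every $t$.*

**Proof.** It suffices to treat interior $t$, since the subgradient inequality passes to the limit. The function $u'(\gamma(t),\cdot)$ is sublinear and takes the values $\pm\tau$ at $\pm\gamma'(t)$. So we need only show that $u'(\gamma(t),w)\ge0$ for $w\perp\gamma'(t)$.

Let $J$ be the Jacobi field of a variation $\gamma_s$ through geodesics. Because $u\circ\gamma$ is affine, the functions $(u\circ\gamma_s-u\circ\gamma)/s$ are convex for $s>0$. Hence so is their limit $t\mapsto u'(\gamma(t),J(t))$.

Take nearby interior parameters $t_0\ne t_1$ and a nonzero normal Jacobi field with $J(2t_0-t_1)=0$. Either $J(t_0)$ or $J(t_1)$ may be prescribed, and
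$$2\,u'(\gamma(t_0),J(t_0))\le u'(\gamma(t_1),J(t_1)).\tag{6}$$
The Taylor expansion of $J$ at its zero shows that $\|J(t_1)\|>2\|J(t_0)\|$ in negative curvature, and $\|J(t_1)\|<2\|J(t_0)\|$ in positive curvature.

In negative curvature, let $m(t)$ be the maximum of $-u'(\gamma(t),w)$ over normal vectors with $\|w\|\le1$. If $m(t_1)>0$, choose $J(t_1)$ to realize it. Then (6) gives $m(t_0)>m(t_1)$. Exchanging $t_0$ and $t_1$ gives a contradiction, so $m=0$.

In positive curvature, let $m(t)$ be the maximum of $u'(\gamma(t),w)$ over the same vectors. If $m(t_0)>0$, choose $J(t_0)$ to realize it. Then (6) gives $m(t_1)>m(t_0)$, which is again contradictory. Thus $u'(\gamma(t),\cdot)\le0$ on normal vectors, and by sublinearity it vanishes on them. □

**Proposition 2.** *Let $M$ have negative sectional curvature, let $f\in\mathcal F$ be bounded below, and put $u=\operatorname{conv}f$. Let $\gamma:[-l,0]\to M$ be a segment of $u$ with slope $\tau>0$ whose interior points lie in $\operatorname{int}\operatorname{dom}u$. If $p=\gamma(0)$ is not a contact point, then $\gamma$ extends beyond $p$ as a segment of $u$.*

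**Proof.** For a small $s>0$, put
$$\lambda(q)=\langle\gamma'(-s),\exp^{-1}_{\gamma(-s)}q\rangle-s .$$
By Proposition 1, $u\ge u(p)+\tau\lambda$ near $p$. Along the extended geodesic we have $\lambda(\gamma(t))=t$ and, by the Gauss lemma, $\operatorname{grad}\lambda=\gamma'$. The expansion of the Christoffel symbols in normal coordinates gives, for nonzero $w\perp\gamma'(0)$,
$$\operatorname{Hess}\lambda(p)(w,w)=-\tfrac23s\,\langle R(w,\gamma')\gamma',w\rangle+O(s^2)\|w\|^2>0 .$$

Let $\rho$ be the signed distance to a hypersurface through $p$, chosen so that $\operatorname{grad}\rho(p)=\gamma'(0)$ and $0<\operatorname{Hess}\rho<\operatorname{Hess}\lambda$ on $\gamma'(0)^\perp$. On a small closed ball $B$ about $p$ we have $\rho\le\lambda$, with equality only on the geodesic. Moreover, $\tau\rho+\varepsilon e^\rho$ has positive definite Hessian on $B$ for every $\varepsilon>0$.

Suppose that the segment does not extend. Then $z=u-u(p)-\tau\rho$ is nonnegative on $B$ and vanishes only at points $\gamma(t)$ with $t\le0$. Let $q_\varepsilon$ minimize $z-\varepsilon e^\rho$ on $B$. Comparison with $p$ gives
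$$0\le z(q_\varepsilon)\le\varepsilon\big(e^{\rho(q_\varepsilon)}-1\big).$$
Thus every limit point of $q_\varepsilon$ as $\varepsilon\to0$ satisfies $z=0$ and $\rho\ge0$. It follows that $q_\varepsilon\to p$ and $u(q_\varepsilon)\to u(p)$. For small $\varepsilon$, the point $q_\varepsilon$ is therefore interior to $B$, and $u(q_\varepsilon)<f(q_\varepsilon)$. But $\tau\rho+\varepsilon e^\rho$ plus a constant touches $u$ from below at $q_\varepsilon$, contradicting Lemma 2. □

## 5. Regularity on surfaces

In this section $\Omega$ is an open subset of a surface on which $K$ does not vanish, and $u:\Omega\to\mathbb R$ is convex and maximal at every point. By Lemma 2, this covers any convex envelope in the interior of its domain, away from the contact set. We first show that a local conjugate of $u$ is smooth, and then that the conjugation can be inverted.

**Proposition 3.** *Let $p\in\Omega$ and $0\ne V\in\partial u(p)$. Suppose that no segment of $u$ containing $p$ has slope $\|V\|$ and velocity $V/\|V\|$ at $p$. Then at least one of the following holds.*

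(i) *$p$ is an interior point of a segment of $u$.*

(ii) *Near $p$, the function $u$ is $C^\infty$, its Hessian has rank one, and $\|\operatorname{grad}u\|$ has no critical points.*

**Proof.** *Step 1: the equation.* Take the distance family of Example 1 with $e=V/\|V\|$. We regard $\theta$ as a real parameter, with $\theta=0$ corresponding to $\exp_p(re)$. Put $\tau_0=\|V\|$, choose a small closed ball $B$ about $p$, and define
$$\varphi(\tau,\theta)=\max_{q\in B}\{-\tau b(q,\theta)-u(q)\}.$$
For $(\tau_0,0)$, the point $p$ is a maximizer. It is the only one. Indeed, both $u$ and $b(\cdot,0)$ would be affine on the geodesic to a second maximizer, and this geodesic would be a segment of the excluded kind. Hence all maximizers are close to $p$ when $(\tau,\theta)$ lies in a small rectangle $Q$ about $(\tau_0,0)$.

The function $\varphi$ is Lipschitz and semiconvex, being a maximum of functions that are uniformly bounded in $C^2$. Where it is differentiable, each maximizer $q$ satisfies
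$$b(q,\theta)=-\varphi_\tau,\qquad b_\theta(q,\theta)=-\varphi_\theta/\tau.\tag{7}$$
These equations determine $q$ near $p$ as a smooth function of $(\tau,\theta,\varphi_\tau,\varphi_\theta)$. Write $\tau\Psi(q,\theta)=F(\tau,\theta,\varphi_\tau,\varphi_\theta)$. By Lemma 3, the derivative of $F$ in its third argument is $-\tau K\|J\|^2\neq0$. We claim that $\varphi_{\theta\theta}\in L^\infty(Q)$ and
$$\varphi_{\theta\theta}=F(\tau,\theta,\varphi_\tau,\varphi_\theta)\quad\text{a.e. in }Q.\tag{8}$$

Approximate $u$ by smooth functions $u_k$ as in (A). For large $k$, their conjugates $\varphi_k$ have maximizers close to $p$. By Lemma 4, they are smooth in $Q$ and satisfy (8) with $\le$ in place of equality. They are uniformly Lipschitz and semiconvex and converge uniformly to $\varphi$, so their gradients converge almost everywhere. Thus $\varphi_{\theta\theta}\le F$ in the sense of distributions. Together with semiconvexity, this gives $\varphi_{\theta\theta}\in L^\infty$.

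By Alexandrov's theorem, $\varphi$ has a second order expansion at almost every point. At such a point, its Taylor polynomial plus a small positive quadratic touches $\varphi$ from above. Corollary 1 gives $\varphi_{\theta\theta}\ge F$ there, which proves (8).

*Step 2: $\varphi$ is smooth.* Shrink $Q$ so that the arguments of $F$ stay in a convex set on which its derivative in the third argument is bounded away from zero. The difference quotients of $\varphi$ in $\tau$ and in $\theta$ are uniformly bounded. By (8) they solve equations of the form (B), with uniform bounds on the coefficients. Hence $\varphi_\tau$ and $\varphi_\theta$ are locally Hölder continuous, and by (8) so is $\varphi_{\theta\theta}$.

The equations for the difference quotients now have Hölder coefficients. Repeated use of the Schauder estimates gives $\varphi\in C^\infty(Q)$. By (7), the maximizer $X(\tau,\theta)$ is unique and smooth.

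*Step 3: the Jacobian of $X$.* Along $X$, define an orthonormal frame and positive functions $\mu,\kappa$ by
$$e_1=-\operatorname{grad}b,\qquad \mu e_2=\operatorname{grad}b_\theta,\qquad Se_2=\kappa e_2 .$$
Then $\tau e_1\in\partial u(X)$ and $\Psi=\mu^2/\kappa-b_{\theta\theta}$. Differentiating (7) gives
$$\varphi_{\theta\theta}+\tau b_{\theta\theta}=-\tau\mu\langle e_2,X_\theta\rangle,\qquad \varphi_{\tau\tau}=\langle e_1,X_\tau\rangle,$$
$$\varphi_{\tau\theta}+b_\theta=\langle e_1,X_\theta\rangle=-\tau\mu\langle e_2,X_\tau\rangle .\tag{9}$$
By (8), $\langle e_2,X_\theta\rangle=a$, where $a=-\mu/\kappa\neq0$. In view of (9), there are smooth functions $\sigma$ and $\omega$ such that
$$X_\theta=a(e_2+\sigma e_1),\qquad X_\tau=\frac{\sigma}{\tau\kappa}(e_2+\sigma e_1)+\omega e_1 .\tag{10}$$
So $X$ is a local diffeomorphism exactly where $\omega\neq0$.

For a fixed point $q=X(\tau_1,\theta_1)$, the function $\varphi+\tau b(q,\cdot)$ is minimal at $(\tau_1,\theta_1)$. By (9) and (10), its Hessian there has determinant $\tau\mu^2\omega/\kappa$. Hence $\omega\ge0$.

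Next, $\nabla_\theta e_1=-SX_\theta-\mu e_2$ and $\nabla_\tau e_1=-SX_\tau$. Therefore
$$\nabla_\theta e_1=\nabla_\theta e_2=0,\qquad \nabla_\tau e_1=-\frac\sigma\tau e_2,\qquad \nabla_\tau e_2=\frac\sigma\tau e_1 .\tag{11}$$
The identity $\nabla_\theta\nabla_\tau e_1-\nabla_\tau\nabla_\theta e_1=R(X_\theta,X_\tau)e_1$ now yields
$$\sigma_\theta=-\tau aK\omega .\tag{12}$$
Taking the inner product of $\nabla_\tau X_\theta=\nabla_\theta X_\tau$ with $e_1-\sigma e_2$, we obtain
$$a\Big(\sigma_\tau+\frac{\sigma+\sigma^3}{\tau}\Big)=\omega_\theta+\frac{\sigma\sigma_\theta}{\tau\kappa}.$$
Eliminate $\omega$ by (12), divide by $a$, and differentiate in $\theta$. The function $m=\sigma_\theta$ satisfies
$$m_\tau=-\frac{1}{\tau a^2K}\,m_{\theta\theta}+c_1m_\theta+c_0m\tag{13}$$
with smooth coefficients $c_0,c_1$. By (12), $m$ does not change sign.

*Step 4: conclusion.* Suppose that $\omega(\tau_0,0)=0$. The strong maximum principle in (B), applied to (13), gives $\sigma_\theta(\tau_0,\cdot)=0$. By (10) and (11), the curve $X(\tau_0,\cdot)$ is then a regularly parametrized geodesic through $p$. Along it, $\tau_0e_1$ is a parallel field of subgradients, so $u$ is affine on it. This is alternative (i).

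Suppose instead that $\omega(\tau_0,0)>0$. Then $X$ is a local diffeomorphism and $u\circ X=-\varphi-\tau b(X,\theta)$ is smooth. So $u$ is smooth near $p$, with $\operatorname{grad}u(X)=\tau e_1$. In particular, $\|\operatorname{grad}u\|=\tau$ is a local coordinate. Finally, (11) gives
$$\operatorname{Hess}u\,X_\theta=0,\qquad \operatorname{Hess}u\,X_\tau=e_1-\sigma e_2\ne0 .$$
This is alternative (ii). □

In the last case, the kernel of $\operatorname{Hess}u$ is tangent to the curves $\|\operatorname{grad}u\|=\tau$. These curves replace the straight rulings of a Euclidean convex envelope. By (10)–(12), their curvature vector $\mathbf k$ never vanishes, and as $\tau$ increases they move with normal velocity
$$-\frac{\mathbf k}{\tau K\sin^2\vartheta},$$
where $\vartheta$ is their angle with $\operatorname{grad}u$. For $K<0$ this is an anisotropic curve shortening flow.

**Theorem 3.** *Let $\Omega$ be an open subset of a surface on which the curvature does not vanish. Let $u:\Omega\to\mathbb R$ be convex and maximal at every point, and let $\Sigma$ be the union of the segments of $u$. Then:*

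(i) *$u$ is $C^\infty$, with Hessian of rank one, in a neighborhood of every point of $\Omega\setminus\Sigma$;*

(ii) *every point where $u$ is not differentiable is an interior point of a segment;*

(iii) *the slopes of $u$ at the points of $\Sigma$ form a subset of $\mathbb R$ of Hausdorff dimension at most $1/2$.*

*In particular, if $u$ is strictly convex along geodesics, then $u\in C^\infty(\Omega)$.*

**Proof.** For (i), let $p\notin\Sigma$. If $0\in\partial u(p)$, then $p$ is a strict local minimizer. For small $\varepsilon$, the function $u-\varepsilon d(p,\cdot)^2$ then has a local minimum near $p$, contrary to maximality. So any $V\in\partial u(p)$ is nonzero, and Proposition 3 applies.

For (ii), let $V_0\ne V_1$ belong to $\partial u(p)$. Choose a strict convex combination $V$ of them with $\langle V_1-V_0,V\rangle\neq0$, and put $e=V/\|V\|$. One of the numbers $\langle V_i,e\rangle$ is larger than $\|V\|$ and the other is smaller. Hence no segment with velocity $e$ and slope $\|V\|$ can leave $p$ or arrive at $p$. Proposition 3 applies, and its second alternative is excluded.

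For (iii), Proposition 1 shows that at an interior point of a segment $\gamma$ of slope $\tau$, the subgradient of least norm is $\tau\gamma'$. At an end point where $u$ is differentiable, the gradient is also $\tau\gamma'$. By (ii), it therefore suffices to estimate the set of positive slopes of segments. It also follows that two segments of positive slope cannot cross at a point interior to both.

Fix a compact smooth arc $\Gamma\subset\Omega$ and a small $\delta>0$. Consider the segments $\gamma:[-\delta,\delta]\to\Omega$ of positive slope that cross $\Gamma$ at $\gamma(0)$, toward a prescribed side and at an angle of at least $\delta$. Countably many such families account for all positive slopes.

Let $\gamma_1,\gamma_2$ belong to one family, with slopes $\tau_1,\tau_2$, and suppose that $r=d(\gamma_1(0),\gamma_2(0))$ is small. Since the segments do not cross, their initial velocities are at distance $O(r)$. The geodesic from $\gamma_1(0)$ to $\gamma_2(\delta)$ thus makes an angle $O(r)$ with $\gamma_1$. Monotonicity of the Dini derivative along this geodesic, together with Proposition 1, gives
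$$\tau_1(1-Cr^2)\le\tau_2 .$$
By symmetry, and since the slopes are locally bounded, $|\tau_1-\tau_2|\le C'r^2$.

Divide $\Gamma$ into $k$ arcs of equal length. For large $k$, the slopes of the family are covered by $k$ intervals of length $O(k^{-2})$. Their $1/2$-dimensional Hausdorff measure is therefore finite. □

**Example 2.** The segments cannot be omitted from Theorem 3. Let $C\subset\mathbb H^2$ be a convex body whose boundary is $C^{1,1}$ but is not $C^2$ on any arc. The distance to $C$ is convex. It is maximal outside $C$, because every point there is interior to a segment. It is not $C^2$ on any open subset of $\mathbb H^2\setminus C$. In agreement with (iii), it has the single slope $1$ there.

## 6. The sharp Jensen inequality

In this section we locate the exceptional segments of an envelope in negative curvature, and we apply the result to finitely many points.

**Theorem 4.** *Let $M$ be a Hadamard manifold with negative sectional curvature, let $f\in\mathcal F$ be superlinear, and put $u=\operatorname{conv}f$. Let $\mathcal S$ be the family of inextensible segments of $u$ that have positive slope and meet $\operatorname{int}\operatorname{dom}u$.*

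(i) *Every segment of $u$ that meets $\operatorname{int}\operatorname{dom}u$ consists of minimizers of $u$ or lies in a member of $\mathcal S$.*

(ii) *The upper end point of each member of $\mathcal S$ is a contact point, and distinct members have distinct upper end points.*

(iii) *If $\dim M=2$, then $u$ is $C^\infty$ near every point of $\operatorname{int}\operatorname{dom}u$ that is not a contact point, is not a minimizer, and lies on no member of $\mathcal S$.*

**Proof.** If a segment meets $\operatorname{int}\operatorname{dom}u$, then all its interior points lie in that set, because $\operatorname{dom}u$ is convex. If its slope is zero, Proposition 1 shows that it consists of minimizers. Otherwise it lies in an inextensible segment, which is compact because $u$ is superlinear and lower semicontinuous. This proves (i).

Proposition 2 gives the first assertion of (ii). Suppose that two members of $\mathcal S$ end at $p$, with slopes $\tau_1,\tau_2$ and final velocities $v_1,v_2$. By Proposition 1 and passage to the limit, $\tau_iv_i\in\partial u(p)$. Since $u'(p,-v_i)=-\tau_i$, we get
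$$\tau_1\le\tau_2\langle v_1,v_2\rangle,\qquad \tau_2\le\tau_1\langle v_1,v_2\rangle.\tag{14}$$
Hence $v_1=v_2$, and the segments coincide.

Statement (iii) follows from (i), Lemma 2 and Theorem 3. □

Let $p_1,\dots,p_N$ be distinct points of a Hadamard manifold, with closed convex hull $\Delta$. For $c\in\mathbb R^N$, let $\mathcal J_c$ be the convex envelope of the function equal to $c_i$ at $p_i$ and to $+\infty$ elsewhere. Its domain is $\Delta$. Every convex function $v:M\to\mathbb R$ with $v(p_i)\le c_i$ for all $i$ satisfies
$$v(p)\le\mathcal J_c(p),\qquad p\in\Delta .$$
The Lipschitz envelopes of $\mathcal J_c$ show that this bound cannot be improved at any point. For a Euclidean simplex, $\mathcal J_c$ is affine and the bound is Jensen's inequality. On $\mathbb H^n$, Theorem 2 determines $\mathcal J_c$ from the obstacle $\max_i\{-\tau b(p_i,\theta)-c_i\}$.

**Corollary 3.** *Let $M$ be a Hadamard surface with $K<0$, and let $\Delta_0$ be the closed convex hull of the points $p_i$ at which $c_i$ is least. Remove $\Delta_0$ and at most $N-1$ suitable geodesic segments from $\operatorname{int}\Delta$. On the remaining set, $\mathcal J_c$ is $C^\infty$ and strictly convex along geodesics, and its Hessian has rank one. For a nondegenerate triangle with values not all equal, one segment suffices.*

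**Proof.** For small $\varepsilon>0$, the function $\min_ic_i+\varepsilon\,d(\cdot,\Delta_0)$ is a convex minorant of the data. Hence $\Delta_0$ is the set of minimizers of $\mathcal J_c$. The upper end points in Theorem 4 are among the $p_i$ at which $c_i$ is not least, so $\mathcal S$ has at most $N-1$ members. The first assertion now follows from Theorems 3 and 4.

For a triangle, it remains to treat the case $c_1<c_2,c_3$. Let $\tau$ be the smaller of the numbers $(c_i-c_1)/d(p_1,p_i)$, $i=2,3$, and suppose that it is attained for $i=2$. The minorant $c_1+\tau d(p_1,\cdot)$ agrees with $\mathcal J_c$ on the side from $p_1$ to $p_2$. This side is therefore a segment of slope $\tau$, and $\tau$ times its final velocity is a subgradient at $p_2$. By (14), no segment meeting $\operatorname{int}\Delta$ has its upper end point at $p_2$. □

**Example 3.** Theorem 4(iii) fails in dimension three. Take a nondegenerate triangle in a totally geodesic plane of $\mathbb H^3$, with values $0,1,1$ at its vertices, and let $v$ be the envelope of these data. Let $\Delta'$ be a closed disc in the relative interior of the triangle, and let $\nu$ be a unit normal to the plane. At each point of $\Delta'$, the function $v$ has subgradients $V\pm\nu$, where $V$ is tangent to the plane and uniformly bounded. By (4), for large $L$ the function $v_L$ agrees with $v$ on $\Delta'$ and has these same subgradients.

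Add one vertex on each side of the plane, with a value larger than $1$ and larger than the value of $v_L$ there. The new envelope $u$ satisfies $v_L\le u\le v$. It is therefore not differentiable at any point of $\Delta'\subset\operatorname{int}\operatorname{dom}u$, although $\mathcal S$ has at most four members.

## 7. Final remarks

The results of Section 2 hold on every Riemannian manifold. Theorems 1 and 2 use in addition that the Busemann functions of $\mathbb H^n$ form a smooth global distance family. We have not treated other Hadamard manifolds, where this can fail. The space of positive definite matrices is a natural next case. There the eigenvalues of the gradient suggest several time variables instead of one.

On surfaces, we do not know whether the bound $1/2$ in Theorem 3(iii) is attained. We also do not know the optimal regularity at the lower end point of a segment, or at points where the curvature changes sign and (8) changes its direction of parabolicity.
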